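# Input-triggered Sampling for Moving Horizon Estimation of Analytic Systems on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the measurement times of sample-based moving horizon estimation (MHE) can be selected from the control input alone, without a model. We consider discrete-time systems on compact semialgebraic sets, with compact input and disturbance sets, that are real analytic in the state and exponentially detectable when every output is measured. For any positive bound on the average sampling rate, we construct one deterministic online rule under which every such system is sample-based exponentially detectable for small disturbances, uniformly over all input sequences. MHE with a sufficiently long horizon is then robustly exponentially stable for all admissible disturbances. We also determine what such a universal rule must know about the input. Without the current input value, it must sample with density one for some input. With bounded preview, it must use arbitrarily long bursts of consecutive samples. With a preview that tends to infinity, however slowly, any minimum spacing can be guaranteed. Finally, the assumptions are verified for a thyroid model.

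## I. INTRODUCTION

Moving horizon estimation (MHE) recovers the state of a nonlinear system by fitting a model trajectory to recent data. Its robust stability rests on a detectability property, incremental input/output-to-state stability (i-IOSS), see, e.g., [1]. When measurements are expensive, as blood samples are, only a few outputs can enter this fit. Krauss, Lopez and Müller [2] designed an MHE scheme for this situation and proved robust global exponential stability (RGES) under the sample-based i-IOSS condition of [3]. They point out that this condition can be hard to verify for nonlinear systems.

Existing results on the choice of sampling times mostly concern linear systems [4]–[6]. For nonlinear systems, observability is known to survive sampling for generic models [7] or at sufficiently high rates [8], and the loss of accuracy near a singular schedule is quantified in [9]. Time sets that serve a whole class of systems are characterized in [10] for positive linear operators without inputs. Event-triggered MHE [11] saves transmissions, but its trigger uses the model and the running output.

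Unlike [3], the setting of [2] has a known control input, and one sampling set is required to work for all input sequences. This is a strong requirement, since an input can make the sensor blind exactly when it is read. Because the input is known, however, it could also be used to decide when to measure. This suggests the following question: *is there a single sparse sampling rule that reads only the input and preserves detectability, whatever the model and whatever the input?*

We answer this question affirmatively for exponentially i-IOSS analytic systems on compact semialgebraic sets. Our contributions are the following. We construct an online rule with arbitrarily small average rate that yields sample-based exponential i-IOSS for small disturbances, with an arbitrarily small loss in the decay rate. A variant with slowly growing preview achieves any minimum spacing. Both make the MHE of [2] RGES for long horizons (Section III). We then show that neither rule can do with less information about the input (Section IV). Finally, we apply the results to the example of [2] (Section V). To our knowledge, these are the first sparse sampling rules with a guarantee for every system of a general nonlinear class and every input. The resulting stability constants depend on the system and are not explicit.

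Several ingredients are classical. Noetherian arguments for observability go back to work such as [12], and they were combined with recurrence for a single map in [13], [14]. Our trigger follows Ville's idea of building a sequence that passes countably many selection rules [15], using a Blackwell-type sign choice [16] and fixed-share weights [17].

## II. PRELIMINARIES AND SETUP

We write $\mathbb I_{\ge a}$ and $\mathbb I_{[a,b]}$ for the integers in $[a,\infty)$ and $[a,b]$. Bold symbols denote sequences, $\|\cdot\|$ is the Euclidean norm, and $\|x\|_P^2=x^\top Px$. The cardinality of a set $I$ is $|I|$. A set of integers has *spacing* $d$ if distinct elements differ by at least $d$.

The systems under study have the form

$$x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t,u_t,w_t),\tag{1}$$

where $x_t\in\mathbb X$ is the state, $u_t\in\mathbb U$ the known input and $w_t\in\mathbb W$ the disturbance. These sets lie in Euclidean spaces, $0\in\mathbb W$, and, as in [2], $f$ maps $\mathbb X\times\mathbb U\times\mathbb W$ into $\mathbb X$.

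A *pair* consists of two trajectories $(x,w,y)$ and $(\tilde x,\tilde w,\tilde y)$ in $\mathbb X$ with the same input. We write $\Delta x=x-\tilde x$, and likewise $\Delta w$ and $\Delta y$. The pair is *undisturbed* if $w=\tilde w=0$.

**Assumption 1 (Regularity).** The sets $\mathbb X,\mathbb U,\mathbb W$ are compact and $\mathbb X$ is semialgebraic. For some open $\Omega\supset\mathbb X$, the maps $f,h,\partial_xf,\partial_xh$ are continuous on $\Omega\times\mathbb U\times\mathbb W$, and $f(\cdot,u,0)$ and $h(\cdot,u,0)$ are real analytic on $\Omega$ for each $u$. Moreover, $f$ and $h$ are Lipschitz in $(x,w)\in\mathbb X\times\mathbb W$, uniformly in $u$.

We denote by $L$ a common Lipschitz constant of the maps $h(\cdot,u,0)$ on $\mathbb X$.

**Assumption 2 (Exponential i-IOSS).** There are $c\ge1$ and $\lambda\in(0,1)$ such that every pair satisfies, for all $t\ge0$,

$$\|\Delta x_t\|\le c\lambda^t\|\Delta x_0\|+c\sum_{j=0}^{t-1}\lambda^{t-j-1}\big(\|\Delta w_j\|+\|\Delta y_j\|\big).\tag{2}$$

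This is ordinary exponential detectability and involves no sampling.

**Definition 1 (Sampling rule).** A sampling rule $\mathcal K$ assigns to each input sequence $\mathbf u\in\mathbb U^\infty$ a set $\mathcal K(\mathbf u)\subseteq\mathbb I_{\ge0}$, whose indicator we denote by $\sigma_t$. The rule has *preview* $\ell$ if $\sigma_t$ depends only on $u_0,\dots,u_{t+\ell(t)}$. It is *online* if $\ell\equiv0$ and *delayed* if $\ell\equiv-1$.

In particular, a fixed sampling set is a delayed rule.

**Definition 2 (Sample-based exponential i-IOSS).** System (1) is sample-based exponentially i-IOSS along $\mathcal K$ with rate $\mu\in(0,1)$ if there are $C,\bar w>0$ such that

$$\|\Delta x_t\|\le C\mu^{t-s}\|\Delta x_s\|+C\sum_{j=s}^{t-1}\mu^{t-j-1}\big(\|\Delta w_j\|+\sigma_j\|\Delta y_j\|\big)\tag{3}$$

for all $\mathbf u\in\mathbb U^\infty$, all $0\le s\le t$ and all pairs on $\mathbb I_{[s,t]}$ with $\|w_j\|\le\bar w$ for $s\le j<t$. The rule is *universal* if this holds for every system satisfying Assumptions 1 and 2 and every $\mu\in(\lambda,1)$.

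**Remark 1.** By the Cauchy–Schwarz inequality, (3) yields a quadratic bound of the form used in [2, Assumption 1]. There are two differences: the sampling set depends on the input, and the disturbance of the first trajectory is small. Both are unavoidable for sparse universal rules (Section IV), and the second does not restrict the stability result. Note also that (3) is preserved when samples are added.

**Definition 3 (RGES).** An estimator computes $\hat x_t$ from $\hat x_0$, the input and the samples up to time $t$. It is RGES for the input $\mathbf u$ if there are $C_e>0$ and $\lambda_e\in(0,1)$ such that

$$\|x_t-\hat x_t\|\le C_e\lambda_e^t\|x_0-\hat x_0\|+C_e\sum_{j=0}^{t-1}\lambda_e^{t-j-1}\|w_j\|$$

for all $t\ge0$, $x_0,\hat x_0\in\mathbb X$ and $\mathbf w\in\mathbb W^\infty$.

## III. INPUT-TRIGGERED SAMPLING

The trigger aims to ensure that no frequently recurring situation is systematically left unmeasured. Put $u_j=u_0$ and $\sigma_j=0$ for $j<0$, and define the *context* at time $t$ as

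$$\xi_t=\big((u_{t-j},\sigma_{t-j-1})\big)_{j\ge0}\in\Xi:=(\mathbb U\times\{0,1\})^\infty .$$

The context contains $u_t$ but not $\sigma_t$. With the product topology, $\Xi$ is compact and metrizable.

**Definition 4 (Defect).** A rule has defect at most $\beta\ge0$ if there is $\rho>0$ such that, for every continuous $\phi:\Xi\to[0,1]$,

$$\limsup_{N\to\infty}\ \sup_{\mathbf u,\ s\ge0}\ \frac1N\sum_{t=s}^{s+N-1}\Big(1-\frac{\sigma_t}{\rho}\Big)\phi(\xi_t)\le\beta.\tag{4}$$

Taking $\phi\equiv1$ shows that a rule with defect less than one has uniformly bounded gaps, as required in [2].

Let $\phi_1\equiv-1,\phi_2,\phi_3,\dots$ enumerate the polynomials with rational coefficients in finitely many coordinates of $\xi$, saturated to $[-1,1]$. By the Stone–Weierstrass theorem, they are dense among the continuous maps $\Xi\to[-1,1]$. Set $\phi_{i,t}=\phi_i(\xi_t)$ if $i\le t$, and $\phi_{i,t}=0$ otherwise.

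The basic scheme $\mathcal S(d,\rho,t_0,H)$ has a spacing $d\in\mathbb I_{\ge1}$, a frequency $\rho\in(0,\frac12]$, a starting time $t_0$ and a set $H\subseteq\mathbb I_{\ge0}$ of imposed samples, which may depend on $\mathbf u$. It starts with weights $v_i=2^{-i}$ and proceeds as follows at each time $t$.

1. Call $t$ *blocked* if $t<t_0$, if $|t-j|<d$ for some $j\in H$, or if $\sigma_j=1$ for some $t-d<j<t$. At a blocked time, set $\sigma_t=1$ if and only if $t\in H$, and keep the weights.
2. Otherwise call $t$ *free*. Set $\sigma_t=1$ if and only if $\sum_iv_i\phi_{i,t}>0$, and update

$$v_i\leftarrow(1-\rho^4)\big(1+\rho^2(\rho-\sigma_t)\phi_{i,t}\big)v_i+\rho^42^{-i}.\tag{5}$$

Each step involves only finitely many weights, and neither the model nor the outputs are used. For $H=\emptyset$, the scheme is online.

**Proposition 1.** Let $H$ have spacing $D\ge d$ for every input, with $D=\infty$ if $H=\emptyset$. Then $\mathcal S(d,\rho,t_0,H)$ contains $H$, has spacing $d$ and has defect at most $6d\rho+2d/D$.

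*Proof.* The first two claims follow from the blocking conditions. At a free time, the choice of $\sigma_t$ gives $(\rho-\sigma_t)\sum_iv_i\phi_{i,t}\le0$. Hence (5) preserves the bounds

$$\textstyle\sum_iv_i\le1,\qquad v_i\ge\rho^42^{-i}.$$

Consider an interval of $N$ instants, and let $F$ be its set of free times. Drop the last term in (5) and take logarithms. Using $\ln(1+a)\ge a-a^2$ for $|a|\le\frac12$ and $\ln(1-\rho^4)\ge-2\rho^4$, we obtain

$$0\ge\ln(\rho^42^{-i})+\rho^2\sum_{t\in F}(\rho-\sigma_t)\phi_{i,t}-3\rho^4N.$$

Since $\phi_{i,t}\ne\phi_i(\xi_t)$ for at most $i$ times,

$$\sum_{t\in F}(\rho-\sigma_t)\phi_i(\xi_t)\le3\rho^2N+C_i,\tag{6}$$

where $C_i$ depends only on $i$ and $\rho$.

For $i=1$, (6) shows that at most $3\rho N+C_1$ free times are sampled. Thus the interval contains at most $(3d\rho+2d/D)N+O(1)$ blocked times, uniformly in the input and the interval. Each of them contributes at most one to the sum in (4).

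Given $\phi$ and $\varepsilon>0$, choose $\phi_i$ uniformly $\varepsilon$-close to $\phi$. By (6), the free times contribute at most $(3\rho+\varepsilon/\rho)N+C_i/\rho$. Letting $N\to\infty$ and then $\varepsilon\to0$ proves the claim. ∎

### A. DETECTABILITY ANALYSIS

We now show that a small defect preserves detectability. Assumptions 1 and 2 are in force throughout this subsection.

Let $\Sigma=(\mathbb U\times\{0,1\})^{\mathbb Z}$, with left shift $S$. Each $\omega\in\Sigma$ determines $u_t$, $\sigma_t$ and $\xi_t$ for all $t\in\mathbb Z$. For $T\in\mathbb I_{\ge1}$, let $G_T\subseteq\Xi$ be the set of contexts $\xi_0$ for which

$$\|\Delta y_0\|\le T\sum_{j=-T}^{-1}\sigma_j\|\Delta y_j\|$$

holds for all undisturbed pairs on $\mathbb I_{[-T,0]}$. These sets are closed and increase with $T$. Their union $G$ consists of the contexts in which the next measurement is redundant.

Analyticity is used only through Frisch's theorem [18]: *the ring of germs of real-analytic functions along a compact semianalytic subset of a Euclidean space is Noetherian.*

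**Lemma 1.** Every $S$-invariant Borel probability measure $\mathbb P$ on $\Sigma$ satisfies $\mathbb P(\sigma_0=1,\ \xi_0\notin G)=0$.

*Proof.* Fix $\omega\in\Sigma$. For undisturbed pairs and $j\ge0$, the components of $\Delta y_j$ are analytic functions of $(x_0,\tilde x_0)$ near $\mathbb X\times\mathbb X$. Let $\mathcal I_t$ be the ideal generated by these germs for $0\le j<t$ with $\sigma_j=1$.

By Frisch's theorem, the increasing sequence $\mathcal I_t$ is eventually constant. For every sufficiently large $t$ with $\sigma_t=1$, the components of $\Delta y_t$ therefore belong to $\mathcal I_t$. The coefficients expressing this membership are bounded on $\mathbb X\times\mathbb X$, so

$$\|\Delta y_t\|\le C\sum_{j=0}^{t-1}\sigma_j\|\Delta y_j\|$$

for some $C$ depending on $\omega$ and $t$. Hence $\xi_t\in G_T$ for $T\ge\max\{C,t\}$.

Thus the indicator of the event $\{\sigma_t=1,\ \xi_t\notin G\}$ tends to zero at every $\omega$. Its expectation tends to zero by dominated convergence, and it is independent of $t$ by invariance. ∎

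Next, let $\Phi_N(\omega)$ be the infimum of all $\gamma\ge\lambda^N$ for which there is $C\ge0$ with

$$\|\Delta x_N\|\le\gamma\|\Delta x_0\|+C\sum_{j=0}^{N-1}\sigma_j\|\Delta y_j\|\tag{7}$$

for all undisturbed pairs. If $L_f\ge1$ is a Lipschitz constant of $f$, then concatenating such bounds gives

$$\lambda^N\le\Phi_N\le L_f^N,\qquad\Phi_{N+m}(\omega)\le\Phi_N(\omega)\,\Phi_m(S^N\omega).\tag{8}$$

**Lemma 2.** If $\gamma>\Phi_N(\omega)$, there are $C,\bar w>0$ and a neighborhood of $\omega$ on which all pairs with $\|w_j\|\le\bar w$ satisfy

$$\|\Delta x_N\|\le\gamma\|\Delta x_0\|+C\sum_{j=0}^{N-1}\big(\|\Delta w_j\|+\sigma_j\|\Delta y_j\|\big).\tag{9}$$

In particular, $\Phi_N$ is upper semicontinuous.

*Proof.* Let $\Psi_{\mathbf u,\mathbf w}$ map $x_0$ to $(x_N,y_0,\dots,y_{N-1})$. For small $\varepsilon>0$, this map and its $x_0$-derivative are defined on the closed $\varepsilon$-neighborhood of $\mathbb X$, and they are uniformly continuous in $(x_0,\mathbf u,\mathbf w)$. Hence $\Psi_{\mathbf u,\mathbf w}$ depends continuously on $(\mathbf u,\mathbf w)$ in the Lipschitz seminorm on $\mathbb X$. Indeed, the mean value theorem applies to points at distance at most $\varepsilon$, and the supremum norm controls the others.

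At $\omega$, (7) holds with some $\gamma_0<\gamma$ and some $C_0$. Choose $\delta>0$ with $\gamma_0+(1+NC_0)\delta\le\gamma$. Choose the neighborhood and $\bar w$ so that $\sigma_0,\dots,\sigma_{N-1}$ are unchanged and $\Psi$ changes by a $\delta$-Lipschitz map. Then (7) holds with $\gamma$ and $C_0$ for pairs with a common disturbance bounded by $\bar w$.

Replacing $\mathbf w$ by $\tilde{\mathbf w}$ in the second trajectory changes its states and outputs by at most a constant times $\sum_j\|\Delta w_j\|$. This gives (9). ∎

The averaging step in the next proof is the one used for semi-uniform subadditive ergodic theorems [19].

**Theorem 1 (Small defect preserves detectability).** Let Assumptions 1 and 2 hold, and let $\mathcal K$ have defect at most $\beta$. Then system (1) is sample-based exponentially i-IOSS along $\mathcal K$ with every rate $\mu$ such that

$$\lambda\,(1+cL/\lambda)^\beta<\mu<1.\tag{10}$$

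*Proof.* Let $\mathcal L\subseteq\Sigma$ be the closure of the set of all $S^s(\mathbf u,\boldsymbol\sigma)$, where $s\ge0$ and $\boldsymbol\sigma$ is generated from $\mathbf u$ by $\mathcal K$. We claim that, for some $N$, we have $\Phi_N<\mu^N$ on $\mathcal L$.

Suppose instead that for each $N$ there is $\omega_N\in\mathcal L$ with $\Phi_N(\omega_N)\ge\mu^N$. Along a subsequence, the measures $N^{-1}\sum_{j=0}^{N-1}\delta_{S^j\omega_N}$ converge weakly to an $S$-invariant probability measure $\mathbb P$. We derive incompatible bounds on $\mathbb E[\ln\Phi_m]$.

*Lower bound.* Fix $m$. Split the first $N$ steps into blocks of length $m$ and two shorter end pieces, apply (8), and average over the $m$ possible offsets. This yields

$$N\ln\mu\le\frac1m\sum_{j=0}^{N-1}\ln\Phi_m(S^j\omega_N)+O(m).$$

Since $\ln\Phi_m$ is bounded and upper semicontinuous, we can divide by $N$ and pass to the limit to obtain

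$$m\ln\mu\le\mathbb E[\ln\Phi_m].\tag{11}$$

*Upper bound.* For fixed $N$, the average in (4) is a continuous function of $S^s(\mathbf u,\boldsymbol\sigma)$. Its supremum is therefore unchanged when taken over $\mathcal L$, and so

$$\mathbb E\big[(1-\sigma_0/\rho)\,\phi(\xi_0)\big]\le\beta$$

for all continuous $\phi:\Xi\to[0,1]$. By approximation in $L^1$, this extends to Borel $\phi:\Xi\to[0,1]$. Taking the indicator of $\Xi\setminus G$ and using Lemma 1, we find

$$\mathbb P(\xi_0\notin G)\le\beta.\tag{12}$$

Now fix $T$, $m$ and $\omega$. Let $B$ be the set of $j\in\mathbb I_{[0,m-1]}$ with $j<T$ or $\xi_j\notin G_T$. For an undisturbed pair, put

$$Y=\sum_{j=0}^{m-1}\sigma_j\|\Delta y_j\|,\qquad a_t=\lambda^{-t}\|\Delta x_t\|.$$

We have $\|\Delta y_j\|\le TY$ for $j\notin B$, and $\|\Delta y_j\|\le L\|\Delta x_j\|$ for $j\in B$. By (2),

$$a_t\le ca_0+C'Y+\frac{cL}{\lambda}\sum_{j\in B,\ j<t}a_j,\qquad0\le t\le m,$$

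with $C'$ independent of the pair. The discrete Gronwall inequality gives $a_m\le(1+cL/\lambda)^{|B|}(ca_0+C'Y)$, and hence

$$\Phi_m(\omega)\le c\lambda^m(1+cL/\lambda)^{|B|}.$$

By invariance, $\mathbb E|B|\le T+m\,\mathbb P(\xi_0\notin G_T)$. Insert these bounds into (11), divide by $m$, and let first $m\to\infty$ and then $T\to\infty$. With (12), we get

$$\ln\mu\le\ln\lambda+\beta\ln(1+cL/\lambda).$$

This contradicts (10) and proves the claim.

Finally, apply Lemma 2 with $\gamma=\mu^N$ and cover $\mathcal L$ by finitely many of the resulting neighborhoods. Then (9) holds with common constants on every window of length $N$, for every input. Iterating it, and using Lipschitz continuity on the remaining steps (fewer than $N$), gives (3). ∎

### B. UNIVERSAL SAMPLING RULES

Condition (10) involves the model only through $c$, $\lambda$ and $L$. Combining schemes whose defects tend to zero removes even this dependence.

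**Theorem 2 (Sparse universal rules).** Let $\mathbb U$ be compact and $d\in\mathbb I_{\ge1}$.

1. For each $\beta\in(0,1)$, there is an online rule with spacing $d$ along which every system satisfying Assumptions 1 and 2 is sample-based exponentially i-IOSS with every rate satisfying (10).
2. There is an online universal rule with $|\mathcal K(\mathbf u)\cap\mathbb I_{[0,t]}|\le t/d$ for all $\mathbf u$ and $t$.
3. For each $\ell:\mathbb I_{\ge0}\to\mathbb I_{\ge0}$ with $\ell(t)\to\infty$, there is a universal rule with preview $\ell$ and spacing $d$.

All these rules have uniformly bounded gaps.

*Proof.* 1) Take $\mathcal S(d,\beta/(6d),0,\emptyset)$, and apply Proposition 1 and Theorem 1.

2\) Put $d_k=2^kd$ and

$$\mathcal K^k=\mathcal S\big(d_k,1/(kd_k),d_k,\emptyset\big),\qquad\mathcal K=\bigcup_{k\ge1}\mathcal K^k.$$

Up to time $t$, the rule $\mathcal K^k$ takes at most $t/d_k$ samples, so $\mathcal K$ takes at most $t/d$. The defect of $\mathcal K^k$ is at most $6/k$. For any system and any $\mu\in(\lambda,1)$, Theorem 1 thus gives (3) along $\mathcal K^k$ for large $k$, and hence along $\mathcal K$.

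3\) Here, sparser schemes are given priority over denser ones. Put $d_k=k!\,d$ and $R_k=d_1+\dots+d_k$. Choose integers $0\le\tau_1<\tau_2<\cdots$ such that $\ell(t)\ge R_k$ for all $t\ge\tau_k$, and set

$$\mathcal S_k(H)=\mathcal S\big(d_k,1/d_{k+1},\tau_k+R_k,H\big).$$

This map is local: its decisions up to time $t$ depend only on the input up to time $t$ and on $H$ up to time $t+d_k$. For each $n\ge0$, define

$$\mathcal K^{n+1,n}=\emptyset,\qquad\mathcal K^{k,n}=\mathcal S_k(\mathcal K^{k+1,n}),\quad k=n,\dots,1.$$

By Proposition 1, $\mathcal K^{k,n}$ has spacing $d_k$.

Neither $\mathcal K^{n,n}$ nor $\mathcal K^{n,n-1}$ has a sample before $\tau_n+R_n$. By locality, $\mathcal K^{k,n}$ and $\mathcal K^{k,n-1}$ agree on $\mathbb I_{[0,\tau_n]}$ for all $k\le n$. Hence the limits $\mathcal K^k=\lim_n\mathcal K^{k,n}$ exist, have spacing $d_k$ and satisfy $\mathcal K^k=\mathcal S_k(\mathcal K^{k+1})$.

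By Proposition 1, $\mathcal K^1$ contains every $\mathcal K^k$, and $\mathcal K^k$ has defect at most $8d_k/d_{k+1}=8/(k+1)$. As in part 2, $\mathcal K^1$ is universal.

Before $\tau_1$, this rule takes no samples. For $\tau_n\le t<\tau_{n+1}$, its decision at time $t$ is that of $\mathcal K^{1,n}$, which uses inputs only up to time $t+R_n\le t+\ell(t)$.

Each of the three rules contains a rule with defect less than one, so its gaps are bounded. ∎

### C. STABILITY ANALYSIS

At time $t$, the MHE of [2] minimizes

$$J=2\eta^{M_t}\|\hat x_{t-M_t|t}-\hat x_{t-M_t}\|_P^2+\sum_{j=t-M_t}^{t-1}\eta^{t-j-1}\Big(2\|\hat w_{j|t}\|_Q^2+\sigma_j\|\hat y_{j|t}-y_j\|_R^2\Big)\tag{13}$$

over all trajectories of (1) on $\mathbb I_{[t-M_t,t]}$. The estimate $\hat x_t$ is the final state of a minimizer, which exists by compactness. We only use that $\min\{t,M\}\le M_t\le t$, which covers both horizon choices discussed in [2]. Apart from its first step, the proof below follows [1], [2].

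**Theorem 3 (Input-triggered MHE is RGES).** Let Assumption 1 hold, and let system (1) be sample-based exponentially i-IOSS along $\mathcal K$ with rate $\mu$. Fix $P,Q,R\succ0$ and $\eta\in(\mu^2,1)$. For all sufficiently large $M$, the estimator (13) is RGES for every input, with constants independent of the input.

*Proof.* We first remove the bound on the disturbance. Suppose that $\|w_j\|>\bar w$ for some $j\in\mathbb I_{[s,t-1]}$, and take the last such $j$. Then

$$\|\Delta x_{j+1}\|\le\operatorname{diam}(\mathbb X)\,\|w_j\|/\bar w,$$

and (3) applies from time $j+1$. Thus, after increasing $C$, (3) holds for all pairs if $\|\Delta w_j\|$ is replaced by $\|w_j\|+\|\tilde w_j\|$. Since $\mu^2<\eta$, the Cauchy–Schwarz inequality gives

$$\|\Delta x_t\|^2\le C_1\eta^{t-s}\|\Delta x_s\|^2+C_1\sum_{j=s}^{t-1}\eta^{t-j-1}\big(\|w_j\|^2+\|\tilde w_j\|^2+\sigma_j\|\Delta y_j\|^2\big).$$

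Apply this to the true and the optimal trajectory with $s=t-M_t$. Write $e_t=x_t-\hat x_t$ and

$$E_t=\eta^{M_t}\|e_{t-M_t}\|^2+\sum_{j=t-M_t}^{t-1}\eta^{t-j-1}\|w_j\|^2.$$

Since $P,Q,R\succ0$, the error $\|e_t\|^2$ is at most a constant times $E_t+J^*$, where $J^*$ is the optimal cost. The true trajectory is feasible, so $J^*$ is at most a constant times $E_t$. Hence $\|e_t\|^2\le C_2E_t$, with $C_2\ge1$ independent of $M$, $t$ and $\mathbf u$.

Choose $M$ with $\bar\eta:=C_2^{1/M}\eta<1$. For $t<M$ we have $M_t=t$, and for $t\ge M$ we have $C_2\eta^{M_t}\le\bar\eta^{M_t}$. Induction on $t$ gives

$$\|e_t\|^2\le C_2\bar\eta^t\|e_0\|^2+C_2\sum_{j=0}^{t-1}\bar\eta^{t-j-1}\|w_j\|^2.$$

Taking square roots completes the proof. ∎

For a universal rule, every $\eta\in(\lambda^2,1)$ is admissible. Since the bounds hold for all input sequences, the online rules also cover inputs computed by feedback from $\hat x_t$.

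## IV. INPUT INFORMATION AND LIMITS OF SPARSE SAMPLING

The second rule in Theorem 2 reads the current input and may sample in bursts, while the third needs unbounded preview. We now show that these features are necessary.

Assume that $\mathbb U$ has at least two points. Choose an affine map $\chi:\mathbb U\to[0,1]$ attaining both $0$ and $1$. Fix two points at which it does so and call them $0$ and $1$. An input is *binary* if it takes only these values.

**Lemma 3 (Unsampled words).** Let $\mathbf u$ be binary, $K\subseteq\mathbb I_{\ge0}$, and $W$ a nonempty binary word. Let $F$ be the set of times at which an occurrence of $W$ in $\mathbf u$ ends. Suppose there are $\alpha>0$ and arbitrarily long intervals $I$ with

$$|F\cap I|\ge\alpha|I|,\qquad F\cap I\cap K=\emptyset.$$

Then there is a polynomial system satisfying Assumptions 1 and 2 for which no estimator using the samples in $K$ is RGES for $\mathbf u$.

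*Proof.* Let $W$ have length $m$. The state consists of a scalar $\zeta\in[0,1]$ and a shift register in $[0,1]^{m-1}$ that stores the previous $m-1$ values of $\chi(u)$. Let $\pi_t\in[0,1]$ be a product of $m$ factors, one for each stored or current value $a$ of $\chi(u)$. The factor is $a$ if the corresponding letter of $W$ is $1$, and $1-a$ otherwise. Along $\mathbf u$ and for $t\ge m-1$, $\pi_t$ is the indicator of $F$.

Choose an integer $\nu$ with $\nu^\alpha>2$, take $\mathbb W=[0,1]$, and set

$$\zeta_{t+1}=w_t+(1-w_t)\Big[(1-\pi_t)\frac{\zeta_t}2+\pi_t\big(1-(1-\zeta_t)^\nu\big)\Big],\qquad y_t=\pi_t\zeta_t.\tag{14}$$

For any pair and any input, the registers agree after $m-1$ steps. From then on,

$$|\Delta\zeta_{t+1}|\le\tfrac12|\Delta\zeta_t|+\nu|\Delta y_t|+|\Delta w_t|.$$

Together with Lipschitz continuity on the first steps, this proves Assumption 2.

Take one of the intervals, remove its first $m$ instants, and call the result $\mathbb I_{[s,t]}$. Compare two trajectories that start from the same state with $\zeta_0=0$, and initialize the estimator at this state. The first is undisturbed. The second has the single disturbance $w_{s-1}=\varepsilon>0$. All samples of both trajectories up to time $t$ are zero, so the estimates coincide.

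An RGES estimator is exact on the first trajectory. Hence the second satisfies $\zeta_t\le C_e\varepsilon$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ in (14), we obtain

$$C_e\ge\nu^{|F\cap\mathbb I_{[s,t-1]}|}\,2^{-(t-s)}\ge\nu^{-m-1}(\nu^\alpha/2)^{|I|}.$$

The right-hand side is unbounded, a contradiction. ∎

**Theorem 4 (Necessary input information).** Let $\mathbb U$ be compact with at least two points. Suppose that, for every polynomial system satisfying Assumptions 1 and 2 and every input $\mathbf u$, some estimator using the samples in $\mathcal K(\mathbf u)$ is RGES for $\mathbf u$. By Theorem 3, this holds whenever $\mathcal K$ is universal.

1. If $\mathcal K$ is delayed, there is an input for which $|\mathcal K(\mathbf u)\cap I|/|I|\to1$ as $|I|\to\infty$, uniformly over intervals $I\subseteq\mathbb I_{\ge0}$.
2. If $\mathcal K$ has bounded preview, then for every $r\in\mathbb I_{\ge1}$ there is an input for which $\mathcal K(\mathbf u)$ contains $r$ consecutive integers.

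*Proof.* 1) Since the rule is delayed, $u_t=1-\sigma_t$ defines a binary input recursively. For $W=1$, the set $F$ is the complement of $\mathcal K(\mathbf u)$. If the claim failed for this input, Lemma 3 would contradict the hypothesis.

2\) Let the integer $\ell\ge0$ bound the preview. We construct an input that reports the rule's earlier decisions to the plant. It consists of blocks of length $b=3r+\ell+2$. The block starting at time $nb$ is

$$\underbrace{0\cdots0}_{r+\ell}\ \ \sigma_{nb}\,0\ \ \sigma_{nb+1}\,0\ \cdots\ \sigma_{nb+r-1}\,0\ \ 1\,1 .$$

This is well defined, because the reported decisions depend on the input only up to the end of the initial zeros. The block encodes the letter

$$A_n=\{i\in\mathbb I_{[0,r-1]}:\ \sigma_{nb+i}=1\}.$$

Let $V$ be a word of $k\ge1$ such letters, and let $i\in\mathbb I_{[0,r-1]}$. Form the binary word $W(V,i)$ from the $k$ blocks encoding $V$, followed by $i+1$ zeros. Since $11$ occurs only at the end of a block, an occurrence of $W(V,i)$ ends at time $t$ if and only if

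$$t=nb+i\quad\text{and}\quad A_{n-k}\cdots A_{n-1}=V$$

for some $n\ge k$. Such a time is sampled if and only if $i\in A_n$.

The orbit closure of $(A_n)$ under the shift contains a minimal set. Hence there is a sequence $A^*$, all of whose words occur in $(A_n)$, in which every occurring word recurs with bounded gaps.

We claim that, for every nonempty word $V$ of $A^*$ and every $i$, some occurrence of $V$ in $A^*$ is followed by a letter containing $i$. Suppose not. Consider occurrences in $(A_n)$ of increasingly long words of $A^*$, and omit their first $k$ blocks. On the resulting time intervals, $W(V,i)$ occurs with bounded gaps and never ends at a sampled time. Lemma 3 then contradicts the hypothesis.

Fix $i$. Applying the claim repeatedly produces arbitrarily long words of $A^*$ all of whose letters contain $i$. Every letter of $A^*$ recurs with bounded gaps, so every letter of $A^*$ contains $i$. Since $i$ was arbitrary, the letter $\mathbb I_{[0,r-1]}$ occurs in $(A_n)$, which gives $r$ consecutive samples. ∎

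Part 2 also shows that, for $d\ge2$, no online rule with spacing $d$ is universal. The first rule of Theorem 2 therefore cannot be made independent of all prior bounds on the system.

**Remark 2.** Theorem 4 also applies to deterministic model-free rules that read the past samples. It suffices to consider the decisions taken when all samples are zero, since the two trajectories in Lemma 3 produce no other samples up to the time at which they are compared.

**Remark 3.** Analyticity cannot be weakened to smoothness. In (14), replace the register by $z_{t+1}=\sin^2(2\pi z_t)$ on $[0,1]$, and append $z_t$ to the output. Put $\pi_t=g(z_t)$, where $g:\mathbb R\to[0,1]$ is smooth, zero on $[0,\frac14]$ and one on $[\frac34,1]$. Since $z$ is measured, Assumption 2 still holds. Both intervals are mapped onto $[0,1]$, so for any sampling set some $z_0$ gives $\pi_t=1-\sigma_t$ for all $t$. The proof of Lemma 3 then excludes RGES unless the samples have density one.

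Likewise, one may let $\pi_t\in[0,1]$ be a second disturbance, equal to $1-\sigma_t$ in both trajectories. This shows that the bound $\|w_j\|\le\bar w$ cannot be removed from (3) for a sparse universal rule.

## V. EXAMPLE

With the drug dose as input $u\in[0,\bar u]$, the discretized thyroid model used in [2] can be written as

$$x_1^+=\alpha_1x_1+\frac a{s_1+x_2}+w_1,\qquad x_2^+=\alpha_2x_2+\frac{bx_1}{s_2+x_1}+\tau u+w_2,\qquad y=x_1+w_3.$$

Here $x_1$ and $x_2$ are the TSH and FT4 concentrations. We assume $a,b,s_1,s_2,\tau>0$ and $\alpha_1,\alpha_2\in(0,1)$. Choose positive bounds with

$$\bar x_1>\frac a{s_1(1-\alpha_1)},\qquad\bar x_2>\frac{b+\tau\bar u}{1-\alpha_2},$$

$$\underline x_1<\frac a{(s_1+\bar x_2)(1-\alpha_1)},\qquad\underline x_2<\frac{b\,\underline x_1}{(s_2+\underline x_1)(1-\alpha_2)}.$$

The undisturbed dynamics map $\mathbb X=[\underline x_1,\bar x_1]\times[\underline x_2,\bar x_2]$ into its interior. Thus Assumption 1 holds when $\mathbb W$ is a sufficiently small box around zero. Moreover,

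$$|\Delta x_2^+|\le\alpha_2|\Delta x_2|+\frac b{s_2}\big(|\Delta y|+|\Delta w_3|\big)+|\Delta w_2|,$$

$$|\Delta x_1^+|\le\alpha_1|\Delta x_1|+\frac a{s_1^2}|\Delta x_2|+|\Delta w_1|.$$

This stable cascade proves Assumption 2.

For the two-hour step of [2], the second rule of Theorem 2 with $d=84$ takes at most one blood sample per week on average. By Theorem 3, the MHE with a sufficiently long horizon and $\eta$ close to one is RGES for every dosing history, including arbitrary known missed doses. The estimator needs the patient's parameters, but the sampling rule needs only the dosing record.

## VI. CONCLUSION

We have shown that, for analytic systems on compact semialgebraic sets, ordinary exponential i-IOSS suffices for robustly stable sample-based MHE at any positive average sampling rate. The measurement times can be generated from the input by one rule that does not depend on the model. Such a rule must read the current input, and it can guarantee a minimum spacing of two or more only with unbounded preview. Any preview tending to infinity suffices.

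The trigger is explicit, but its memory grows with time, and the gains and the required horizon come from compactness arguments. Quantitative bounds for polynomial systems of given dimension and degree remain open.
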